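\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\NN{\mathbb N}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\HH{\mathcal H}
\def\PP{\mathcal P}
\def\QQ{\mathcal Q}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\title{Admissible eigenvalue decays and optimal learning rates for a fixed kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
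Minimax rates for kernel methods are usually proved over distributions whose integral operator has eigenvalues of exact order $n^{-b}$. Once the kernel is fixed, there may be no such distribution. We classify the possible sets of exponents $b$ for which there is one. For finite-dimensional outputs they are exactly the half-lines and the empty set, and for infinite-dimensional outputs they are exactly the analytic sets. The endpoint of the half-line is the threshold for the optimality of the classical rates when the eigenvalues are only bounded from above. It is determined by the widths of the kernel when these vary regularly. On the other hand, we construct a translation invariant kernel on the circle with Mercer eigenvalues $n^{-b+o(1)}$ for which no input distribution gives exact polynomial decay of any order. For Sobolev kernels we describe all doubling spectra.
\end{abstract}

\section{Introduction}
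A kernel method estimates a regression function from random examples by regularization in a reproducing kernel Hilbert space. Its accuracy depends on the smoothness of the target and on the eigenvalues $t_n$ of the integral operator defined by the kernel $K$ and the input distribution. Caponnetto and De Vito \cite{CD} found the minimax rates under H\"older source conditions and the decay $t_n\asymp n^{-b}$. Bauer et al.\ \cite{BPR} treated general regularization schemes under general source conditions. Rastogi and Sampath \cite{RS} combined the two settings for vector-valued functions, and obtained matching upper and lower rates over a class $\PP_{\phi,b}$ specified by an index function $\phi$ and the exponent $b$. Later work covers inverse problems \cite{BM}, irregular spectra \cite{BM2}, other norms \cite{FS}, infinite-dimensional outputs \cite{LMMG} and more index functions \cite{GS}. Throughout this theory the upper rates need only an upper bound on the eigenvalues, while the lower rates take as given an input distribution whose eigenvalues are also bounded from below.

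The kernel, however, is chosen by the learner, and only the distribution varies. We therefore ask: \emph{for a given kernel, for which $b$ is the class $\PP_{\phi,b}$ non-empty?} This is an inverse spectral problem in which the unknown is the measure. For particular kernels much is known, from the theory of strings \cite{KK}, from operators on fractals \cite{Tri,CL,KN}, and from weighted convolution operators \cite{Wid}. For general kernels, the size of the spectrum has been compared with uniform widths \cite{St}, and the effective dimension has been maximized over designs \cite{JAT}. A measure which is extremal at one scale need not have the required spectrum at the other scales, and we have not found the question treated for general kernels.

We prove that for finite-dimensional outputs the admissible exponents, if there are any, form a half-line, and we give a formula for its endpoint $b_K$ (Theorem \ref{thm.ray}). No continuity of the kernel is required. More generally, a regular spectrum can be multiplied by any doubling sequence (Corollary \ref{cor.mult}). For Sobolev kernels this operation, applied to Lebesgue measure, produces every doubling spectrum (Theorem \ref{thm.sob}). One might expect $b_K$ to be given by the decay exponent of the widths of the kernel. This is true for regularly varying widths (Theorem \ref{thm.width}), but there are translation invariant kernels on the circle with any prescribed width exponent and no admissible exponent at all (Theorem \ref{thm.none}). It is $b_K$ that matters for learning: under the assumption $t_n\le\beta n^{-b}$ alone, the classical rate is optimal if $b>b_K$, whereas for $b<b_K$ iterated Tikhonov regularization beats it, uniformly over the class, along a sequence of sample sizes (Theorem \ref{thm.rates}). For infinite-dimensional outputs the half-line structure disappears completely (Theorem \ref{thm.analytic}).

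Section 2 fixes the setting and records some facts about eigenvalue tails. Section 3 contains the results and their proofs.

\section{Learning with a fixed kernel: Notations and assumptions}
We work in the setting of \cite{CD,RS}. The input space $X$ is locally compact, second countable and Hausdorff, and the output space $Y$ is a real separable Hilbert space. Let $\HH$ be a separable reproducing kernel Hilbert space of functions $X\to Y$, with evaluation operators $K_x^*f=f(x)$ and kernel $K(x,x')=K_x^*K_{x'}$. We assume that $K$ is weakly Borel measurable and that
$$\kappa^2:=\sup_{x\in X}\|K_x\|_2^2<\infty,$$
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For a finite Borel measure $\nu$ on $X$ put
$$L_\nu=\int_XK_xK_x^*\,d\nu(x).$$
This is a positive operator on $\HH$ with trace at most $\kappa^2\nu(X)$. Its eigenvalues, completed by zeros if necessary, are denoted by $t_1(\nu)\ge t_2(\nu)\ge\cdots$. The non-zero ones coincide with those of the integral operator with kernel $K$ on $L^2(\nu;Y)$.

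Let $\phi$ be continuous and increasing on $[0,\kappa^2]$ with $\phi(0)=0$, and fix $R,M,\Sigma>0$. The class $\PP_\phi$ consists of the probability measures $\rho$ on $X\times Y$, with marginal $\nu$ on $X$, such that
\begin{itemize}
\item[(i)] $\int\|y\|_Y^2\,d\rho<\infty$, and $\int\|f(x)-y\|_Y^2\,d\rho$ has a minimizer $f_\HH$ over $\HH$;
\item[(ii)] $E(e^\xi-\xi-1\mid x)\le\Sigma^2/(2M^2)$ almost surely, where $\xi=\|y-f_\HH(x)\|_Y/M$;
\item[(iii)] $f_\HH=\phi(L_\nu)g$ for some $g\in\HH$ with $\|g\|_\HH\le R$.
\end{itemize}
Given $\alpha,\beta>0$ and $b>1$, the subclass $\PP_{\phi,b}$ is defined by
\begin{equation}\label{decay}
\alpha n^{-b}\le t_n(\nu)\le\beta n^{-b}\qquad(n\ge1).
\end{equation}
We write $\QQ_{\phi,b}$ for the larger subclass in which only the right-hand inequality is required, and $\|\cdot\|_\rho$ for the norm of $L^2(\nu;Y)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote comparison up to constants that do not depend on the running indices.

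\begin{defi}
A positive sequence $(a_n)$ is admissible for $K$ if $t_n(\nu)\asymp a_n$ for some probability measure $\nu$ on $X$. We put
$$B(K)=\{b>1:(n^{-b})\text{ is admissible for }K\},\qquad b_K=\inf B(K)\in[1,\infty].$$
\end{defi}
Every marginal extends to an element of $\PP_\phi$ by taking $y=0$. Hence $b\in B(K)$ if and only if $\PP_{\phi,b}$ is non-empty for some $\alpha,\beta$. Exponents $b\le1$ cannot occur because the trace is finite.

\subsection{Tails of the spectrum}
For a positive trace class operator $A$ and $n\ge0$, let $T_n(A)$ be the sum of all its eigenvalues except the $n$ largest, and write $T_n(\nu)=T_n(L_\nu)$. By Ky Fan's principle,
\begin{equation}\label{kyfan}
T_n(A)=\min\{\Tr((I-P)A):P\text{ is an orthogonal projection of rank at most }n\}.
\end{equation}
For positive operators $A_k$ with summable traces and integers $n_k\ge0$ with finite sum, it follows that
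\begin{equation}\label{sums}
T_n\Big(\sum_kA_k\Big)\ge\sum_kT_n(A_k),\qquad T_{\sum_kn_k}\Big(\sum_kA_k\Big)\le\sum_kT_{n_k}(A_k).
\end{equation}
For the second inequality one projects onto the sum of the optimal subspaces. We also have $T_n(SAS^*)\le T_n(A)$ whenever $\|S\|\le1$.

\begin{defi}
A positive nonincreasing sequence $(a_n)$ is doubling if $a_n\lesssim a_{2n}$, and regular if in addition $\sum_{j>n}a_j\lesssim na_n$. A positive sequence $(u_n)$ is almost decreasing if $u_n\lesssim u_j$ for $j\le n$, and almost increasing if $u_j\lesssim u_n$ for $j\le n$.
\end{defi}
The sequence $(n^{-b})$ is regular for every $b>1$. Regular spectra can be recognized from their tails.

\begin{lemma}\label{lem.tail}
Let $(a_n)$ be regular and let $\nu$ be a finite measure. If $t_n(\nu)\asymp a_n$, then $T_n(\nu)\asymp na_n$. Conversely, suppose that for some integer $C\ge1$ and all powers of two $n$,
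$$T_{Cn}(\nu)\lesssim na_n\lesssim T_n(\nu).$$
Then $t_n(\nu)\asymp a_n$.
\end{lemma}
\begin{proof}
The first assertion follows from regularity and $T_n\ge nt_{2n}$. For the converse, monotonicity and doubling extend the hypothesis to all $n\ge1$. Then $nt_{(C+1)n}\le T_{Cn}\lesssim na_n$, and doubling gives $t_n\lesssim a_n$. The tails $A_n=\sum_{j>n}a_j$ satisfy $A_n-A_{2n}\ge na_{2n}\ge cA_n$ for some $c\in(0,1)$. Hence
$$T_{2^kn}\lesssim A_{2^kn}\le(1-c)^kA_n\lesssim(1-c)^kT_n.$$
Fix $k$ so that $T_{2^kn}\le T_n/2$ for all $n$. Then $2^knt_n\ge T_n-T_{2^kn}\gtrsim na_n$.
\end{proof}

\section{Spectral and convergence analysis}
We first construct marginals with prescribed spectra and then study the obstructions. After that we apply the results to learning rates. Except in Section \ref{sec.inf}, we assume $d:=\dim Y<\infty$. Thus $L_\nu$ has rank at most $dN$ when $\nu$ is supported on $N$ points.

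\subsection{Admissible exponents for finite-dimensional outputs}
The basic step is to replace a measure by one with about $2^k$ atoms, keeping control of the tails at all scales up to $2^k$ and losing no logarithmic factor. We use importance sampling by leverage scores, an idea from randomized low-rank approximation \cite{AM,CMM}, with the scores of the different scales mixed in geometric proportions.

\begin{prop}\label{prop.sparse}
Let $\mu$ be a probability measure and $k\ge0$ an integer with $T_{2^{k+2}}(\mu)>0$. Let $P_n$ be the projection onto the first $n$ eigenvectors of $L_\mu$. There is a probability measure $\mu_k$, supported on at most $2^{k+11}$ points, such that for $n=1,2,4,\dots,2^k$,
\begin{equation}\label{sparse}
\Tr((I-P_n)L_{\mu_k})\le2T_n(\mu)\qquad\text{and}\qquad T_n(\mu_k)\ge\tfrac15T_{4n}(\mu).
\end{equation}
\end{prop}
\begin{proof}
Write $t_i=t_i(\mu)$. For $0\le j\le k$ and $n=2^j$, let $S_j$ be the contraction obtained by applying to $L_\mu$ the function $t\mapsto\min\{1,\sqrt{t_{4n}/t}\}$, with value $1$ at $0$. The operator $A_j=S_jL_\mu S_j$ has eigenvalues $\min\{t_i,t_{4n}\}$. Therefore
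$$\theta_j:=\Tr A_j=4nt_{4n}+T_{4n}(\mu),\qquad n\|A_j\|\le\theta_j/4.$$
The functions
$$g_j(x)=\|S_jK_x\|_2^2/\theta_j,\qquad h_j(x)=\|(I-P_n)K_x\|_2^2/T_n(\mu)$$
have $\mu$-integral one. Put $\pi_j=2^{(j-k)/2}$, so that $\sum_j\pi_j\le7/2$. Let $q$ be the probability density with respect to $\mu$ which is proportional to $1+\sum_j\pi_j(g_j+h_j)$. The normalizing constant is at most $8$.

Draw $N=2^{k+11}$ independent points $x_i$ from $q\,d\mu$, and set $\sigma=N^{-1}\sum_iq(x_i)^{-1}\delta_{x_i}$. If a Hilbert space valued function $F$ satisfies $\|F\|\le\Gamma q$ and $\int\|F\|\,d\mu\le1$, then
$$E\Big\|\int F\,d\sigma-\int F\,d\mu\Big\|^2\le\frac1N\int\frac{\|F\|^2}{q}\,d\mu\le\frac\Gamma N.$$
We use this with $\Gamma=8$ for $F=1$. We use it with $\Gamma=8/\pi_j$ for $g_j$, for $h_j$, and for $S_jK_xK_x^*S_j/\theta_j$, whose Hilbert--Schmidt norm is at most $g_j(x)$. Put $\widehat A_j=S_jL_\sigma S_j$. By Chebyshev's inequality and the identity $2^j/\pi_j=2^k\pi_j$, the probability that at least one of the conditions
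$$\sigma(X),\ \int g_j\,d\sigma,\ \int h_j\,d\sigma\in\Big[\frac34,\frac54\Big],\qquad\|\widehat A_j-A_j\|_2\le\frac{\theta_j}{4\cdot2^{j/2}}\qquad(0\le j\le k)$$
fails is at most
$$\frac{128}N\Big(1+\sum_{j=0}^k\frac{2+2^j}{\pi_j}\Big)\le\frac{128}{N}\Big(1+\frac{21}2\,2^k\Big)<1.$$
Fix an outcome for which they all hold. For $n=2^j$ we get $\Tr((I-P_n)L_\sigma)\le\frac54T_n(\mu)$. For every projection $P$ of rank at most $n$,
$$\Tr((I-P)\widehat A_j)\ge\tfrac34\theta_j-n\|A_j\|-\sqrt n\,\|\widehat A_j-A_j\|_2\ge\tfrac14\theta_j.$$
Thus $T_n(\sigma)\ge T_n(\widehat A_j)\ge\frac14T_{4n}(\mu)$, and $\mu_k=\sigma/\sigma(X)$ satisfies (\ref{sparse}).
\end{proof}

\begin{thm}\label{thm.mult}
Let $\mu$ be a probability measure such that $L_\mu$ has infinite rank, and let $1=u_1\ge u_2\ge\cdots>0$. There is a probability measure $\nu$ such that for all powers of two $n$,
$$T_n(\nu)\ge\tfrac15u_nT_{4n}(\mu)\qquad\text{and}\qquad T_{2^{12}dn}(\nu)\le2u_nT_n(\mu).$$
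If $u_n\to0$, then $\nu$ is purely atomic.
\end{thm}
\begin{proof}
Let $u_\infty=\lim u_n$. With the measures of Proposition \ref{prop.sparse}, all constructed from the same eigenbasis of $L_\mu$, define
$$\nu_j=u_\infty\mu+\sum_{k\ge j}(u_{2^k}-u_{2^{k+1}})\mu_k,\qquad\nu=\nu_0.$$
For $n=2^j$ the coefficients in $\nu_j$ add up to $u_n$, and $\mu$ itself also satisfies (\ref{sparse}). Hence (\ref{kyfan}) and (\ref{sums}) give
$$\tfrac15u_nT_{4n}(\mu)\le T_n(\nu_j)\le\Tr((I-P_n)L_{\nu_j})\le2u_nT_n(\mu).$$
The positive measure $\nu-\nu_j$ is supported on at most $2^{11}n$ points. By (\ref{sums}), therefore, $T_{2^{12}dn}(\nu)\le T_n(\nu_j)\le T_n(\nu)$.
\end{proof}

\begin{corollary}\label{cor.mult}
Suppose that $\mu$ is a probability measure and $(t_n(\mu))$ is regular. Then every doubling sequence $(a_n)$ for which $a_n/t_n(\mu)$ is almost decreasing is admissible.
\end{corollary}
\begin{proof}
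The sequence $(a_n)$ is regular, because $\sum_{j>n}a_j\lesssim(a_n/t_n(\mu))T_n(\mu)\lesssim na_n$. Take $u_n$ proportional to $\min_{j\le n}a_j/t_j(\mu)$. Then $u_n\asymp a_n/t_n(\mu)$, so that $u_nT_n(\mu)\asymp u_nT_{4n}(\mu)\asymp na_n$. Now apply Theorem \ref{thm.mult} and Lemma \ref{lem.tail}.
\end{proof}

To locate $b_K$ we need a condition that does not presuppose a measure which is good at all scales.

\begin{defi}
A number $b\ge1$ is locally admissible if there are $c,C>0$ such that for each $n\ge1$ some probability measure $\mu$, which may depend on $n$, satisfies
\begin{equation}\label{local}
T_n(\mu)\ge cn^{1-b}\qquad\text{and}\qquad T_j(\mu)\le C(n/j)^{b-1}T_n(\mu)\quad(1\le j\le n).
\end{equation}
\end{defi}
By Proposition \ref{prop.sparse} it is enough to consider measures with $O(n)$ atoms. So this is a condition on finite weighted Gram matrices of $K$.

\begin{thm}\label{thm.ray}
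If $b$ is locally admissible, then $(b,\infty)\subset B(K)$. Consequently
$$b_K=\inf\{b\ge1:b\text{ is locally admissible}\},$$
and $B(K)$ is one of the sets $\emptyset$, $(b_K,\infty)$, $[b_K,\infty)$. The empty set, every $(b,\infty)$ with $b\ge1$, and every $[b,\infty)$ with $b>1$ occur for scalar kernels.
\end{thm}
\begin{proof}
For $k\ge0$ take $\mu$ as in (\ref{local}) with $n=2^{k+2}$. Apply Proposition \ref{prop.sparse} and multiply the result by $cn^{1-b}/T_n(\mu)\le1$. We obtain a measure $\sigma_k$ of mass at most one, supported on at most $2^{k+11}$ points, such that, uniformly in $k$,
\begin{equation}\label{blocks}
T_{2^k}(\sigma_k)\gtrsim2^{k(1-b)},\qquad T_j(\sigma_k)\lesssim(1+j)^{1-b}\quad(0\le j\le2^k).
\end{equation}
The second bound follows from (\ref{sparse}) for powers of two, from monotonicity for the other $j\ge1$, and from $T_0(\sigma_k)\le\kappa^2$ for $j=0$.

Let $b'=b+\ep$ with $\ep>0$, and consider the finite measure $\sigma=\sum_{k\ge0}2^{-k\ep}\sigma_k$. For $n=2^k$ we have
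$$T_n(\sigma)\ge2^{-k\ep}T_n(\sigma_k)\gtrsim n^{1-b'}.$$
For the upper bound, note that $\sigma_0,\dots,\sigma_k$ together contribute an operator of rank at most $2^{12}dn$. To $\sigma_{k+l}$, $l\ge1$, we allot $n_l=\lfloor n/l^2\rfloor$ dimensions. Since $\sum_ln_l\le2n$, (\ref{sums}) and (\ref{blocks}) give
$$T_{(2^{12}d+2)n}(\sigma)\le\sum_{l\ge1}2^{-(k+l)\ep}T_{n_l}(\sigma_{k+l})\lesssim n^{1-b'}\sum_{l\ge1}2^{-l\ep}l^{2(b-1)}\lesssim n^{1-b'}.$$
By Lemma \ref{lem.tail}, the measure $\sigma/\sigma(X)$ shows that $b'\in B(K)$. By the same lemma every element of $B(K)$ is locally admissible. This proves the formula for $b_K$ and the form of $B(K)$.

A kernel of finite rank has $B(K)=\emptyset$. Closed half-lines are provided by Theorem \ref{thm.sob} below. For an open half-line take $X=\NN$ and $K(i,j)=i^{1-b}\delta_{ij}$. The eigenvalues of $L_\nu$ are the numbers $i^{1-b}\nu(\{i\})$. Hence $T_n(\nu)\le n^{1-b}\nu(\{i:i>n\})=o(n^{1-b})$, which excludes all exponents up to $b$. Any $b'>b$ is obtained with $\nu(\{i\})$ proportional to $i^{b-b'-1}$.
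\end{proof}

The endpoint can often be read off from the Kolmogorov widths of the kernel,
$$w_n=\inf_{\rank P\le n}\ \sup_{x\in X}\|(I-P)K_x\|_2,$$
where $P$ ranges over orthogonal projections in $\HH$.

\begin{thm}\label{thm.width}
We have
$$b_K\ge1+\limsup_{n\to\infty}\frac{\log(1/w_n^2)}{\log n}.$$
If $\gamma\ge0$ and $n^\gamma w_n^2$ is positive and almost increasing, then $b_K\le1+\gamma$. In particular, $b_K=1+\gamma$ whenever $w_n^2\asymp n^{-\gamma}\ell(n)$ with $\ell$ slowly varying.
\end{thm}
\begin{proof}
We use the comparison
\begin{equation}\label{dual}
\tfrac12w_{2n}^2\le\sup_{\nu(X)=1}T_n(\nu)\le w_n^2.
\end{equation}
The upper bound is immediate from (\ref{kyfan}); compare \cite{St}. The lower bound follows from a standard duality argument. The set of operators $0\le Q\le I$ with $\Tr Q\le n$ is convex and weakly compact in the Hilbert--Schmidt class. The function $\Tr((I-Q)L_\nu)$ is affine in $Q$ and in $\nu$, and weakly continuous in $Q$. By the minimax theorem \cite{Fan}, some $Q$ in this set satisfies $\Tr((I-Q)K_xK_x^*)\le\sup_\nu T_n(\nu)$ for all $x$. The spectral projection $P$ of $Q$ for $(\frac12,1]$ has rank at most $2n$, and $I-P\le2(I-Q)$. This proves (\ref{dual}).

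If $b\in B(K)$, then $w_n^2\gtrsim n^{1-b}$ by (\ref{dual}), which gives the first assertion. For the second, choose $\mu$ with $T_n(\mu)\ge w_{2n}^2/4$. Then $T_n(\mu)\gtrsim w_n^2\gtrsim n^{-\gamma}$, and for $1\le j\le n$,
$$T_j(\mu)\le w_j^2\lesssim(n/j)^\gamma w_n^2\lesssim(n/j)^\gamma T_n(\mu).$$
So $1+\gamma$ is locally admissible. The last assertion follows because $n^\ep\ell(n)$ is almost increasing for every $\ep>0$.
\end{proof}

\subsection{Admissible sequences for Sobolev and Gaussian kernels}
For Sobolev kernels, which include the Mat\'ern kernels on a cube, Corollary \ref{cor.mult} has a converse. The first two steps of its proof are the partition method of Birman and Solomyak \cite{BS}.

\begin{thm}\label{thm.sob}
Let $X=[0,1]^D$, $Y=\RR$ and $s>D/2$, and suppose that $\HH=H^s(X)$ with equivalent norms. A doubling sequence $(a_n)$ is admissible if and only if $n^{2s/D}a_n$ is almost decreasing. In particular, $B(K)=[2s/D,\infty)$.
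\end{thm}
\begin{proof}
Put $b=2s/D$ and $\theta=2s-D$. Lebesgue measure has eigenvalues of exact order $n^{-b}$, so the condition is sufficient by Corollary \ref{cor.mult}.

Conversely, let $\nu$ be a probability measure such that $t_n=t_n(\nu)$ is doubling, and put $F(\la)=\#\{n:t_n\ge\la\}$. If $t_n\le Ct_{2n}$ for all $n$, then $F(\la)\ge2F(C\la)$. Hence there is $\ep>0$ such that
\begin{equation}\label{count}
F(\Lambda\la)\le2\Lambda^{-\ep}F(\la)\qquad(\Lambda\ge1,\ \la>0).
\end{equation}
We use nested dyadic cubes, with faces assigned so that each generation partitions $X$. For a cube $Q$ of side $\ell_Q$ put $J(Q)=\nu(Q)\ell_Q^\theta$. Call $Q$ $\la$-heavy if $J(Q)\ge\la$, and let $h(\la)$ be the number of such cubes. This number is finite, and it is positive exactly when $\la\le1$. The parent of a heavy cube is heavy. So, for $\la\le1$, the non-heavy children of the $\la$-heavy cubes form a partition $\Pi_\la$ of $X$ into at most $2^Dh(\la)$ cubes.

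\smallskip\noindent{\bf Step 1.} Suppose that on each $Q\in\Pi_\la$ the function $f\in\HH$ is orthogonal in $L^2(Q,dx)$ to the polynomials of degree less than $s$. The scaled Sobolev--Poincar\'e inequality gives $\sup_Q|f|^2\lesssim\ell_Q^\theta|f|_{H^s(Q)}^2$, where the seminorm is that of Slobodeckij if $s$ is not an integer. The squared seminorms are superadditive over disjoint cubes, so $\int f^2d\nu\lesssim\la\|f\|_\HH^2$. By the min-max principle there is an integer $C_1$ such that
\begin{equation}\label{s1}
t_{C_1h(\la)}\lesssim\la\qquad(0<\la\le1).
\end{equation}

\noindent{\bf Step 2.} Let $\la\le1\le\Lambda$. A $(\la/\Lambda)$-heavy cube is either $\la$-heavy or contained in some $Q\in\Pi_\la$. The values of $J$ on the descendants of $Q$ at depth $i\ge0$ add up to $2^{-i\theta}J(Q)<2^{-i\theta}\la$. Hence at most $\min\{2^{iD},\Lambda2^{-i\theta}\}$ of these descendants are $(\la/\Lambda)$-heavy. Summing over $i$ and $Q$, and using $D/(D+\theta)=1/b$, we obtain
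\begin{equation}\label{s2}
h(\la/\Lambda)\lesssim\Lambda^{1/b}h(\la).
\end{equation}

\noindent{\bf Step 3.} We show that for some $c>0$,
\begin{equation}\label{s3}
h(\la)\lesssim F(c\la).
\end{equation}
Let $3Q$ be the open cube concentric with $Q$ and of side $3\ell_Q$. Go through the $\la$-heavy cubes in order of nondecreasing size, and select a cube if its triple is disjoint from the triples of those already selected. Call the selected cubes $Q_1,\dots,Q_p$. Let $\chi_i$ be a translate and dilate of a fixed smooth function, equal to $1$ on $Q_i$ and supported in $3Q_i$. For $f=\sum_ic_i\chi_i$ and each integer $r\ge0$, disjointness of the supports gives
$$\|f\|^2_{H^r(\RR^D)}\le C_r\sum_ic_i^2\ell_{Q_i}^{D-2r}.$$
By interpolation this also holds for $r=s$. On the other hand,
$$\int f^2d\nu\ge\sum_ic_i^2\nu(Q_i)\ge\la\sum_ic_i^2\ell_{Q_i}^{-\theta}.$$
The min-max principle now gives $p\le F(c\la)$, with $c$ independent of $\la$.

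For any $\la$-heavy cube $Q$ there is a selected $Q_i$ with $3Q\cap3Q_i\ne\emptyset$ and $\ell_Q=2^k\ell_{Q_i}$, $k\ge0$. Let $Q'$ be the ancestor of $Q_i$ of side $\ell_Q$. Then $Q'$ is $2^{k\theta}\la$-heavy and $3Q$ meets $3Q'$. Each $Q'$ arises in this way from at most $5^D$ cubes $Q$. Separating the cases $k<k_0$ and $k\ge k_0$, we get for every integer $k_0\ge1$
$$h(\la)\le5^D\big(k_0F(c\la)+h(2^{k_0\theta}\la)\big).$$
Choose $k_0$ with $5^D2^{-k_0\theta\ep}\le\frac12$, and iterate until the argument of $h$ exceeds one. By (\ref{count}),
$$h(\la)\le5^Dk_0\sum_{i\ge0}5^{Di}F(2^{ik_0\theta}c\la)\le4\cdot5^Dk_0F(c\la),$$
which is (\ref{s3}).

\smallskip
Now let $n$ be so large that $\la=2t_n/c\le1$. Then $F(c\la)<n$, so $h(\la)\lesssim n$ by (\ref{s3}). By (\ref{s2}), $h(k^{-b}\la)\lesssim kn$ for all integers $k\ge1$. By (\ref{s1}) there is an integer $C_2$, independent of $k$ and $n$, such that $t_{C_2kn}\lesssim k^{-b}t_n$. Together with monotonicity this gives $j^bt_j\lesssim n^bt_n$ for all $j\ge n$. The finitely many remaining $n$ only affect the constant.
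\end{proof}

\begin{rem}
The monotonicity assumption in Corollary \ref{cor.mult} cannot be weakened to $a_n\lesssim t_n(\mu)$. Indeed, a doubling sequence that is constant on intervals $[n_i,in_i]$, $i=1,2,\dots$, is not admissible for a Sobolev kernel, however small it is.
\end{rem}

\begin{rem}(Related work)
For Sobolev kernels the existence part is close to known results. Measures on $d$-sets give power laws \cite{Tri}, and measures on $h$-sets give more general decays for the Laplacian \cite{CL}. For strings, the decay exponent of a given measure is studied through dyadic partitions in \cite{KN}. These arguments use the local structure of the function space. Corollary \ref{cor.mult} needs no such structure, and Theorem \ref{thm.sob} shows that it already yields all doubling spectra in the Sobolev case.
\end{rem}

On the whole of $\RR^D$ the usual kernels, including the Gaussian, impose no restriction on the decay apart from the trace. Here the spectrum can be prescribed exactly.

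\begin{prop}
Let $K(x,x')=k(x-x')$ be a continuous scalar kernel on $\RR^D$ with $k(0)=1$ and $k(x)\to0$ as $|x|\to\infty$. If $a_1>a_2>\cdots>0$ and $\sum_na_n=1$, there is a probability measure $\nu$ with $t_n(\nu)=a_n$ for all $n$. In particular, $B(K)=(1,\infty)$.
\end{prop}
\begin{proof}
Choose $0<\ep_n<a_n/2$ such that the intervals $[a_n-2\ep_n,a_n+2\ep_n]$ are disjoint. Choose points inductively so that $|k(x_i-x_j)|\le2^{-i-j-1}\min\{\ep_i,\ep_j\}$ for $i\ne j$. The set $W=\prod_n[a_n-\ep_n,a_n+\ep_n]$ is convex and compact in $\ell^1$, and carries the product topology. For $v\in W$ put $\nu_v=\sum_nv_n\delta_{x_n}$. Gershgorin's theorem for the finite sections of $(\sqrt{v_iv_j}\,k(x_i-x_j))$, followed by a passage to the limit, gives $|t_n(\nu_v)-v_n|\le\ep_n$. Also $|t_n(\nu_v)-t_n(\nu_{v'})|\le\|v-v'\|_{\ell^1}$. Thus $v\mapsto(a_n+v_n-t_n(\nu_v))_n$ maps $W$ continuously into itself, and it has a fixed point $v$ by Schauder's theorem. Then $t_n(\nu_v)=a_n$ for all $n$, and $\nu_v(\RR^D)=\Tr L_{\nu_v}=1$.
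\end{proof}

\subsection{Kernels without admissible exponents}
We now show that the first inequality in Theorem \ref{thm.width} can be strict by an infinite amount. The idea is to add to a Sobolev kernel small components of finite rank which every sufficiently spread out measure detects. Each component forces a drop in the spectrum at a place that does not depend on the measure.

In this subsection $X=\TT=\RR/\ZZ$ and $Y=\RR$, and we write $T_n(K,\nu)$ to display the kernel. The rank of a kernel is the dimension of its Hilbert space. Integral operators on $L^2(\nu)$ are additive in the kernel, so (\ref{sums}) also applies to sums of kernels.

We need the restricted isometry property of partial Fourier matrices \cite{RV}, in the following form \cite[Theorem 12.31]{FR}. For integers $2\le S\le N$ there are $\xi_1,\dots,\xi_q\in\{0,\dots,N-1\}$, with $q\le CS\log^4N$ and $C$ absolute, such that the unit vectors $e(x)=q^{-1/2}(\exp(2\pi\mathrm i\,\xi_lx))_{l\le q}\in\mathbb C^q$ satisfy
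\begin{equation}\label{rip}
\Big\|\sum_{j=1}^Sc_je(x_j)\Big\|^2\le2\sum_{j=1}^S|c_j|^2
\end{equation}
for all distinct $x_1,\dots,x_S\in N^{-1}\ZZ/\ZZ$ and all scalars $c_j$.

\begin{lemma}\label{lem.rip}
Let $r\ge1$ and $N>8r$ be integers. There is a continuous translation invariant kernel $G$ on $\TT$, with $G(x,x)=1$ and $\rank G\lesssim r\log^4N$, which has the following property. For every probability measure $\nu$ there is a union $U$ of at most $128r$ arcs, each of length at most $1/N$, such that
$$T_r(G,\nu)\ge\tfrac7{16}\,\nu(\TT\setminus U).$$
\end{lemma}
\begin{proof}
Take $S=8r+1$ in (\ref{rip}). Regard $\mathbb C^q$ as the Euclidean space $\RR^{2q}$, and put
$$G(x,x')=\langle e(x),e(x')\rangle=\frac1q\sum_{l=1}^q\cos2\pi\xi_l(x-x').$$
Translations act isometrically on the vectors $e(x)$, so (\ref{rip}) holds on every coset of $N^{-1}\ZZ/\ZZ$. Moreover, $\|e(x)-e(x')\|\le2\pi N|x-x'|$.

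By (\ref{kyfan}), $T_r(G,\nu)=\int(1-\|Pe(x)\|^2)\,d\nu(x)$ for some projection $P$ of rank at most $r$. For any $S$ distinct points of one coset, (\ref{rip}) gives $\sum_j\|Pe(x_j)\|^2\le2r<S/4$. Hence each coset has at most $8r$ points with $\|Pe(x)\|\ge\frac12$, and the grid $(16N)^{-1}\ZZ/\ZZ$ has at most $128r$ of them. Let $U$ be the union of the closed arcs of length $1/(16N)$ centred at these grid points. Comparing $x\notin U$ with a nearest grid point gives $\|Pe(x)\|\le\frac12+\frac\pi{16}<\frac34$, and the lemma follows.
\end{proof}

\begin{thm}\label{thm.none}
For every $b>1$ there is a continuous translation invariant kernel $K$ on $\TT$, with all Fourier coefficients positive, such that
\begin{itemize}
\item[(i)] $w_n^2=n^{1-b+o(1)}$, and the eigenvalues for Lebesgue measure are $n^{-b+o(1)}$;
\item[(ii)] no doubling sequence is admissible. In particular, $B(K)=\emptyset$.
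\end{itemize}
\end{thm}
\begin{proof}
Let $K^0(x,x')=1+\sum_{j\ge1}j^{-b}\cos2\pi j(x-x')$ and $\gamma=\min\{1,(b-1)/2\}$. Truncation of the series and the inequality $1-\cos t\le2|t|^\gamma$ give
\begin{equation}\label{k0}
w_n^2(K^0)\lesssim n^{1-b},\qquad\|K^0_x-K^0_{x'}\|^2\lesssim|x-x'|^\gamma.
\end{equation}
For $k\ge3$ put $r_k=2^{k!}$, so that $r_{k+1}=r_k^{k+1}$. Let $G_k$ be given by Lemma \ref{lem.rip} with $r=r_k$ and $N=r_{k+1}$. Define
$$K=K^0+\sum_{k\ge3}\ep_kG_k,\qquad\ep_k=r_k^{1-b}e^{\sqrt{\log r_k}},\qquad n_k=129r_k+\sum_{l=3}^k\rank G_l.$$
The series converges uniformly. Since $\log r_{k+1}\lesssim\log^2r_k$, we have
\begin{equation}\label{sizes}
r_k\le n_k\lesssim r_k\log^8r_k,\qquad\sum_{l\ge k}\ep_l\lesssim\ep_k\lesssim r_k^{-\gamma}.
\end{equation}

(i) The eigenvalues of $K$ for Lebesgue measure dominate those of $K^0$. So they are $\gtrsim n^{-b}$, and $w_n^2\gtrsim n^{1-b}$. For the upper bounds, let $n$ be large and let $k$ be the least index with $n<n_k$. In the direct sum of the feature spaces, project onto the feature spaces of $G_l$, $l<k$, which have total dimension at most $n$, and onto $n$ dimensions for $K^0$. This gives
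$$w_{2n}^2\lesssim n^{1-b}+\ep_k=n^{1-b}+n_k^{1-b+o(1)}\le n^{1-b+o(1)}.$$
The bound for the eigenvalues follows from $nt_{2n}\le T_n\le w_n^2$.

(ii) Let $\nu$ be any probability measure, and let $U$ be the set which Lemma \ref{lem.rip} associates with $G_k$ and $\nu$. In the Hilbert space of $K^0$, project onto the span of the sections at the centres of the arcs of $U$ together with an $r_k$-dimensional space realizing the width bound in (\ref{k0}). Integrating separately over $\TT\setminus U$ and $U$, we obtain
$$T_{129r_k}(K^0,\nu)\lesssim r_k^{1-b}\nu(\TT\setminus U)+r_{k+1}^{-\gamma}\lesssim r_k^{1-b}T_{r_k}(G_k,\nu)+r_{k+1}^{-\gamma}.$$
By (\ref{sums}),
$$\ep_kT_{r_k}(G_k,\nu)\le T_{r_k}(K,\nu),\qquad T_{n_k}(K,\nu)\le T_{129r_k}(K^0,\nu)+\sum_{l>k}\ep_l.$$
Therefore, with a constant independent of $k$ and $\nu$,
\begin{equation}\label{drop}
T_{n_k}(K,\nu)\lesssim e^{-\sqrt{\log r_k}}\,T_{r_k}(K,\nu)+r_k^{-\gamma(k+1)}.
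\end{equation}
Suppose that $(t_n(\nu))$ is doubling. Then so is $T_n=T_n(K,\nu)$, because $T_n\lesssim\sum_{j>n}t_{2j}(\nu)\le T_{2n}$. Hence there is $A>0$ with $T_n\gtrsim(j/n)^AT_j$ for $1\le j\le n$. Dividing (\ref{drop}) by $T_{r_k}$ and using (\ref{sizes}), we find
$$(\log r_k)^{-8A}\lesssim e^{-\sqrt{\log r_k}}+r_k^{A-\gamma(k+1)}.$$
This is false for large $k$.
\end{proof}

\subsection{Optimal rates under one-sided eigenvalue decay}
Let $\zz=((x_i,y_i))_{i=1}^m$ be an i.i.d.\ sample from $\rho$. Put
$$\psi(t)=t^{1/2}\phi(t),\qquad\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t),\qquad\la_m^*=\Psi^{-1}(m^{-1/2}).$$
The rates of \cite{RS} are $\psi(\la_m^*)$ in the norm $\|\cdot\|_\rho$ and $\phi(\la_m^*)$ in the norm of $\HH$. We determine when they are optimal over $\QQ_{\phi,b}$ for the given kernel. Note that the least favourable marginal is allowed to change with $m$.

Assume that $t^{p-1}/\phi(t)$ is nondecreasing for some integer $p\ge2$. The $p$ times iterated Tikhonov estimator is
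$$f_{\zz,\la}=\sum_{j=1}^p\la^{j-1}(S_\xx^*S_\xx+\la I)^{-j}S_\xx^*\yy,$$
where $S_\xx^*S_\xx=\frac1m\sum_iK_{x_i}K_{x_i}^*$ and $S_\xx^*\yy=\frac1m\sum_iK_{x_i}y_i$. We need an error bound in terms of the effective dimension $\mathcal N_\nu(\la)=\Tr(L_\nu(L_\nu+\la I)^{-1})$. Bounds of this type are known. We include a short proof for vector-valued outputs, using a resolvent expansion as in \cite{GS}.

\begin{prop}\label{prop.err}
There is a constant $C$, depending only on $p,\kappa,R,\Sigma,\phi$, such that for all $\rho\in\PP_\phi$ with marginal $\nu$, all $0<\la\le\kappa^2$ and all $u>0$,
$$\Prob_\zz\Big\{\|(L_\nu+\la I)^{1/2}(f_{\zz,\la}-f_\HH)\|_\HH>R\psi(\la)+u\Big\}\le C\,\frac{\mathcal N_\nu(\la)}m\Big(\frac1\la+\frac1{u^2}\Big).$$
\end{prop}
\begin{proof}
Write $L=L_\nu$, $\widehat L=S_\xx^*S_\xx$, $A=L+\la I$, $Q_0=\la A^{-1}$ and $Q=\la(\widehat L+\la I)^{-1}$. We have $\la^{-1}\sum_{j=1}^pQ^j\widehat L=I-Q^p$ and $Q-Q_0=\la^{-1}Q(L-\widehat L)Q_0$. Telescoping $Q^p-Q_0^p$ gives
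$$f_{\zz,\la}-f_\HH=-Q_0^pf_\HH+\frac1\la\sum_{j=1}^pQ^j\eta_j,\qquad\eta_j=S_\xx^*\yy-\widehat Lf_\HH+(\widehat L-L)Q_0^{p+1-j}f_\HH.$$
By the assumption on $\phi$,
$$\|A^{1/2}Q_0^pf_\HH\|_\HH\le R\sqrt\la\,\sup_{0\le t\le\kappa^2}\Big(\frac\la{t+\la}\Big)^{p-1}\phi(t)\le R\psi(\la).$$
Since $f_\HH$ is a minimizer, $E\,K_x(y-f_\HH(x))=0$. Thus $\eta_j$ is the centred empirical mean of $K_x\big(y-f_\HH(x)+(Q_0^{p+1-j}f_\HH)(x)\big)$. Condition (ii) gives $E(\|y-f_\HH(x)\|_Y^2\mid x)\le\Sigma^2$, and $E\|A^{-1/2}K_x\|_2^2=\mathcal N_\nu(\la)$. Hence
$$E\|A^{-1/2}\eta_j\|_\HH^2\le2\big(\Sigma^2+\kappa^2R^2\phi(\kappa^2)^2\big)\frac{\mathcal N_\nu(\la)}m,\qquad E\|A^{-1/2}(\widehat L-L)A^{-1/2}\|_2^2\le\frac{\kappa^2\mathcal N_\nu(\la)}{m\la}.$$
If $\|A^{-1/2}(\widehat L-L)A^{-1/2}\|_2\le\frac12$, then $A\le2(\widehat L+\la I)$, and so $\|\la^{-1}A^{1/2}Q^jA^{1/2}\|\le2$ for $j\ge1$. Markov's inequality completes the proof.
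\end{proof}

\begin{thm}\label{thm.rates}
Let $b>1$ and $\beta\ge\kappa^2d^{b-1}$.
\begin{itemize}
\item[(i)] If $b\in B(K)$, and in particular if $b>b_K$, then
$$\lim_{\tau\to0}\liminf_{m\to\infty}\inf_{f_\zz}\sup_{\rho\in\QQ_{\phi,b}}\Prob_\zz\big\{\|f_\zz-f_\HH\|_\rho>\tau\psi(\la_m^*)\big\}=1,$$
where the infimum is over all learning algorithms $\zz\mapsto f_\zz\in\HH$.
\item[(ii)] If $b<b_K$, there are sample sizes $m_i\to\infty$ and parameters $\la_i$, independent of $\rho$, such that for every $\tau>0$,
$$\lim_{i\to\infty}\sup_{\rho\in\QQ_{\phi,b}}\Prob_{\zz\sim\rho^{m_i}}\big\{\|f_{\zz,\la_i}-f_\HH\|_\rho>\tau\psi(\la_{m_i}^*)\big\}=0.$$
\end{itemize}
If $\phi(t)/t^r$ is nondecreasing for some $r>0$, both statements also hold with $\|\cdot\|_\HH$ and $\phi$ in place of $\|\cdot\|_\rho$ and $\psi$.
\end{thm}
\begin{proof}
(i) Let $t_n(\mu)\asymp n^{-b}$, and put $\nu=(1-\ep)\delta_x+\ep\mu$ for some $x\in X$. Then $t_n(\nu)\ge\ep t_n(\mu)$. For $n\le d$ we have $t_n(\nu)\le\kappa^2/n\le\beta n^{-b}$, and for $n>d$ we have $t_n(\nu)\le\ep t_{n-d}(\mu)$. For small $\ep$, therefore, $\nu$ satisfies (\ref{decay}) with the given $\beta$ and some $\alpha>0$. When $\dim Y<\infty$ and such a marginal exists, Theorems 3.10 and 3.12 of \cite{RS} give the asserted limit in the two norms. There the supremum is taken over measures in $\PP_{\phi,b}\subset\QQ_{\phi,b}$ with marginal $\nu$ and regression function $f_\HH$. Their construction requires $R$ to be small relative to $M$ and $\Sigma$. We may assume this, since decreasing $R$ shrinks the class.

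(ii) Let $\omega_n=\sup_\nu n^{b-1}T_n(\nu)$, the supremum being over probability measures with $t_j(\nu)\le\beta j^{-b}$ for all $j$. These measures satisfy $T_j(\nu)\le\beta j^{1-b}/(b-1)$. If $\inf_n\omega_n>0$, then $b$ is locally admissible, which contradicts $b<b_K$ by Theorem \ref{thm.ray}. If one $\omega_n$ vanishes, so do all later ones. Hence there are $n_i\to\infty$ and positive $\ep_i\to0$ with $\omega_{n_i}\le\ep_i$. For large $i$ set
$$\la_i=\ep_in_i^{-b},\qquad m_i=\lceil n_i/\psi(\la_i)^2\rceil.$$
Every marginal in the class satisfies $\mathcal N_\nu(\la_i)\le n_i+T_{n_i}(\nu)/\la_i\le2n_i$, and so
\begin{equation}\label{smallN}
\mathcal N_\nu(\la_i)/m_i\le2\psi(\la_i)^2.
\end{equation}
On the other hand, for large $i$,
$$\Psi(\la_i)^2=\ep_i^{1/b}\psi(\la_i)^2/n_i\le2\ep_i^{1/b}/m_i=2\ep_i^{1/b}\Psi(\la_{m_i}^*)^2.$$
Both $\Psi(t)$ and $t^p/\Psi(t)$ are nondecreasing. It follows that $\la_{m_i}^*/\la_i\to\infty$, and hence $\psi(\la_i)/\psi(\la_{m_i}^*)\to0$. Apply Proposition \ref{prop.err} with $u=\frac\tau2\psi(\la_{m_i}^*)$, and recall that $\|f\|_\rho=\|L_\nu^{1/2}f\|_\HH$. By (\ref{smallN}), the probability in (ii) is eventually at most
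$$2C\Big(\phi(\la_i)^2+\frac{4\psi(\la_i)^2}{\tau^2\psi(\la_{m_i}^*)^2}\Big),$$
which tends to zero and does not depend on $\rho$.

Under the additional assumption on $\phi$ we also have $\phi(\la_i)/\phi(\la^*_{m_i})\to0$. The same argument then applies with $u=\frac\tau2\sqrt{\la_i}\,\phi(\la^*_{m_i})$ and the bound $\|f\|_\HH\le\la_i^{-1/2}\|(L_\nu+\la_iI)^{1/2}f\|_\HH$.
\end{proof}

\begin{rem}
Blanchard and M\"ucke \cite{BM} distinguish strong lower rates, which hold for all large sample sizes, from weak ones, which hold along a subsequence. Theorem \ref{thm.rates} concerns the strong notion, which is also the one used in \cite{CD,RS}. It shows that the two-sided assumption (\ref{decay}) is necessary up to an arbitrarily small change of exponent: if the classical rate is optimal over $\QQ_{\phi,b}$, then for each $b'>b$ a single marginal has eigenvalues of exact order $n^{-b'}$. The theorem makes no assertion when $b=b_K\notin B(K)$. For the kernels of Theorem \ref{thm.none}, case (ii) applies to every exponent.
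\end{rem}

\subsection{Admissible exponents for infinite-dimensional outputs}\label{sec.inf}
The upper rates of \cite{CD,RS} allow $\dim Y=\infty$. In that case a single atom can carry infinitely many eigenvalues, and only a measurability constraint on $B(K)$ remains. Recall that a set of real numbers is analytic if it is the image of a standard Borel space under a Borel map \cite{Kec}. Every Borel set is analytic.

\begin{thm}\label{thm.analytic}
A subset of $(1,\infty)$ equals $B(K)$ for some kernel satisfying the assumptions of Section 2 with $Y=\ell^2$ if and only if it is analytic. Every compact subset of $(1,\infty)$ is obtained from a continuous kernel on a compact space.
\end{thm}
\begin{proof}
The probability measures on $X$ form a standard Borel space. The map $\nu\mapsto T_n(\nu)$ is Borel, since by (\ref{kyfan}) it is the infimum of $\int\|(I-P)K_x\|_2^2\,d\nu$ over a countable dense family of projections of rank at most $n$. So $t_n=T_{n-1}-T_n$ is Borel, and so is the set $\{(\nu,b):t_n(\nu)\asymp n^{-b}\}$. Its projection $B(K)$ is analytic.

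Conversely, the zero kernel gives the empty set. A non-empty analytic subset of $(1,\infty)$ has the form $g(X)$ with $X=\RR$ and $g$ Borel. Let $D_x$ be the diagonal operator on $\ell^2$ with entries $(n^{-g(x)}/\zeta(g(x)))^{1/2}$, where $\zeta$ is the Riemann zeta function. Let $\HH$ consist of the functions $x\mapsto D_xv$, $v\in\ell^2$, with norm $\|v\|_{\ell^2}$. Then $K(x,x')=D_xD_{x'}$, $\kappa=1$, and
$$n^bt_n(\nu)=\int_X\frac{n^{b-g(x)}}{\zeta(g(x))}\,d\nu(x).$$
Dirac measures show that $g(X)\subset B(K)$. Suppose that $t_n(\nu)\asymp n^{-b}$. By Fatou's lemma, $g\ge b$ holds $\nu$-almost everywhere. Dominated convergence then gives $n^bt_n(\nu)\to\nu(\{g=b\})/\zeta(b)$. The limit is positive, so $b\in g(X)$.

For a non-empty compact set, take $X$ to be the set itself and $g(x)=x$.
\end{proof}

\end{document}
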